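# Pointwise and Locally Minimax Estimation of the $L_1$ Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the $L_1$ distance between two unknown discrete distributions $P$ and $Q$. We replace the worst-case guarantees of Jiao, Han and Weissman by a guarantee at every pair $(P,Q)$, valid for all sample and alphabet sizes. In this guarantee the error due to symbol $i$ is damped by a factor $e^{-\phi(t)}$, where $t$ is the gap between $\sqrt{p_i}$ and $\sqrt{q_i}$ measured at a logarithmically enlarged sample size. We prove that such a bound is attainable if and only if $\int_1^\infty\phi(t)t^{-2}dt<\infty$. We also determine, up to universal constants, the minimax risk over the pairs that are at least as well separated as a given pair, and show that one estimator attains it for all pairs at once. In particular, for every $Q$ this estimator is within a constant factor of the best estimator that knows $Q$, and it is minimax rate-optimal under every margin condition.

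## I. Introduction

### A. Problem formulation

The $L_1$ distance determines how well two distributions can be told apart: with equal priors, the Bayes error of deciding between $P$ and $Q$ is $\frac12-\frac14\|P-Q\|_1$. An estimate of the distance therefore tells us how much any classifier could achieve.

Let $\mathcal M_S$ be the set of distributions on $[S]=\{1,\dots,S\}$. As in [1], we work with Poisson sampling. We observe independent counts $X_i\sim\mathsf{Poi}(np_i)$ and $Y_i\sim\mathsf{Poi}(nq_i)$, where $n\ge2$, and write
$$R_n(P,Q;\hat L)=\mathbb E\big(\hat L-\|P-Q\|_1\big)^2,\qquad R_n^*(Q)=\inf_{\hat L}\sup_{P\in\mathcal M_S}R_n(P,Q;\hat L).$$
Thus $R_n^*(Q)$ is the minimax risk when $Q$ is known.

Valiant and Valiant [2] showed that constant accuracy takes order $S/\ln S$ samples. Jiao, Han and Weissman [1, Thms. 3, 4, 6] found the minimax rates. If $\ln S\lesssim\ln n\lesssim\ln\big(\sum_i\sqrt{q_i}\wedge q_i\sqrt{n\ln n}\big)$, then
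$$R_n^*(Q)\asymp\Big(\sum_i q_i\wedge\sqrt{\frac{q_i}{n\ln n}}\Big)^2. \tag{1}$$
If $n\gtrsim S/\ln S$ and $\ln n\lesssim\ln S$, then
$$\inf_{\hat L}\sup_{P,Q\in\mathcal M_S}R_n(P,Q;\hat L)\asymp\frac{S}{n\ln n}. \tag{2}$$
Both are the rates of the maximum likelihood estimator (MLE) with $n\ln n$ samples, a phenomenon called *effective sample size enlargement*.

The estimator behind (1) must be given $Q$, and its guarantee is for the worst $P$. The bound (2) sees only the alphabet size. Yet a symbol should be hard only if $p_i$ and $q_i$ are nearly tied. We ask how accurately the distance can be estimated at an individual pair when nothing about the pair is known.

### B. Smoothing-based method

The usual route to (1) and (2) is to estimate a polynomial or trigonometric approximation of the functional without bias [3]–[6]; see [7] for general Lipschitz functionals. Bounds depending on a known $Q$ are also available, up to logarithmic factors, for tolerant testing [8].

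The work closest to our question is on *data amplification* [9]–[11]. For known $Q$ and $\varepsilon\le1$, Hao and Orlitsky [10, Thm. 2] match, at every $P$, the mean absolute error of the MLE with $\varepsilon^2n\ln n$ samples, up to an additive term of order
$$\varepsilon\wedge\big(\sqrt{|\mathrm{supp}\,P|/n}+n^{-0.49}\big). \tag{3}$$
Hao and Li [11] treat several unknown distributions, with sample complexity $O(S/(\varepsilon^3\sqrt{\ln S}))$ for accuracy $\varepsilon$.

Our estimator starts from $\|P-Q\|_1=2-2\sum_ip_i\wedge q_i$. The quantity $(p\wedge q)/(pq)$ is the Newtonian energy between two concentric spheres of radii $\sqrt p$ and $\sqrt q$ in $\mathbb R^4$. Smoothing the Newtonian kernel gives an approximation of $p\wedge q$ on the whole quadrant, and this approximation has an explicit unbiased estimator. No division into smooth and nonsmooth regimes is needed. A pilot sample sets the amount of smoothing.

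Several ingredients are borrowed. Bessel functions appear in the smoothed estimators of [9], [11], [12]. Our kernel uses Ingham's infinite product [13]. The lower bounds use moment-matching priors, as in [1], [3], [4], [6], and Levinson's gap theorem [14].

Our contributions are as follows.

1. We prove a risk bound at every pair $(P,Q)$, with no condition relating $n$ and $S$ (Theorem 2). Its weakest case already implies the upper bounds in both (1) and (2), without knowledge of $Q$ or $S$.
2. We characterize exactly how fast the error due to a symbol can decay in such a bound as $p_i$ and $q_i$ separate (Theorems 2 and 3).
3. We determine a local minimax risk at every pair, and attain it adaptively (Theorem 4). It follows that knowing $Q$ is worth only a universal constant factor for every $Q$ (Corollary 1). The minimax rate under any margin condition follows as well (Corollary 2).

Section II treats a fixed pair and Section III treats local classes. Section IV compares the results with earlier guarantees. Appendix A states auxiliary lemmas, Appendix B proves the theorems, and Appendices C and D prove the lemmas.

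*Notation:* We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constant $C$ is universal unless a dependence is indicated. We write $\wedge$ and $\vee$ for minimum and maximum, $U_S$ for the uniform distribution, and $\mathsf{TV}$ for total variation distance. For a random $\lambda$, $\mathbb E\,\mathsf{Poi}(\lambda)$ is the Poisson mixture. Throughout, $\ell_k=\ln(ek)$, and $\sigma$ ranges over the permutations of the alphabet.

## II. Divergence Estimation at a Fixed Pair

A *profile* is a nondecreasing function $\phi:[0,\infty)\to[0,\infty)$. It is *admissible* if
$$\int_1^\infty\frac{\phi(t)}{t^2}\,dt<\infty .$$
With $w=p\wedge q$, define
$$b_N^\phi(p,q)=\Big(w\wedge\sqrt{\frac wN}\Big)\exp\Big(-\phi\big(\sqrt N\,|\sqrt p-\sqrt q|\big)\Big),$$
$$\rho_n^\phi(P,Q)=\frac1{\sqrt n}+\max_\sigma\sum_{i=1}^Sb^\phi_{n\ell_{\sigma(i)}}(p_i,q_i).$$
The symbol in position $k$ is credited with $n\ln(ek)$ samples, and the least favorable order is used.

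### A. Performance of the MLE

Let $P_n=(X_i/n)_i$ and $Q_n=(Y_i/n)_i$. The MLE has a quadratic profile, at the original sample size.

**Theorem 1.** *With $\phi_0(t)=t^2/2$, for all $P,Q\in\mathcal M_S$,*
$$R_n\big(P,Q;\|P_n-Q_n\|_1\big)\lesssim\frac1n+\Big(\sum_ib_n^{\phi_0}(p_i,q_i)\Big)^2.$$

### B. Construction of the optimal estimator

Define
$$j(z)=\sum_{k\ge0}\frac{(-z)^k}{k!(k+1)!}=\frac{J_1(2\sqrt z)}{\sqrt z},\qquad \Lambda_x(s)=\sum_{k=0}^{x-1}\binom{x}{k+1}\frac{(-s)^k}{k!}.$$
Here $J_1$ is the Bessel function, $\Lambda_x$ is the Laguerre polynomial $L^{(1)}_{x-1}$, and $\Lambda_0=0$. If $W$ is uniform on the unit sphere of $\mathbb R^4$, then $\mathbb Ee^{2\mathrm i\langle W,y\rangle}=j(|y|^2)$. Also $|j(z)|\le1\wedge z^{-1/2}$ for $z\ge0$. The factorial moments of $X\sim\mathsf{Poi}(\lambda)$ give
$$\mathbb E\Lambda_X(s)=\lambda j(\lambda s). \tag{4}$$

For a real, radial, integrable function $\eta$ on $\mathbb R^4$ and $|\xi|^2=s$, put
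$$\hat\eta(s)=\int e^{2\mathrm i\langle\xi,y\rangle}\eta(y)\,dy=\int j(s|y|^2)\eta(y)\,dy .$$
For example, the Gaussian density $(\pi a)^{-2}e^{-|y|^2/a}$ has transform $e^{-as}$. When $\hat\eta\in L^1(0,\infty)$, define
$$F_\eta(\lambda,\mu)=\lambda\mu\int_0^\infty j(\lambda s)j(\mu s)\hat\eta(s)\,ds .$$

**Lemma 1.** *Suppose also that $\int\eta=1$. For $\lambda,\mu\ge0$, let $m=\lambda\wedge\mu$ and $d=|\sqrt\lambda-\sqrt\mu|$. Then*
$$|F_\eta(\lambda,\mu)-m|\le2\int_{|y|>d}\big(m\wedge|y|\sqrt m\big)\,|\eta(y)|\,dy .$$

So the approximation error is controlled by the tail of $\eta$. To keep the variance small we also need $\hat\eta$ to decay quickly.

Fix an admissible $\phi$. Put $\phi_1(t)=\phi(8t)+6\ln(1+t)$ and $\nu_k=\lceil\phi_1(2^{k+1})\rceil$. By admissibility there is $k_0$ with $\sum_{k\ge k_0}2e\nu_k2^{-k}\le1/5$. For real $\ell\ge1$, define
$$h(y)=\prod_{k\ge k_0}j\big(e^24^{-k}|y|^2\big)^{2\nu_k},\qquad \eta_\ell(y)=\kappa_\ell\,h(\sqrt\ell\,y)\,e^{-|y|^2/4},$$
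where $\kappa_\ell$ makes $\int\eta_\ell=1$. For counts $x,x'$, define
$$g_\ell(x,x')=\int_0^\infty\Lambda_x(s)\Lambda_{x'}(s)\,\hat\eta_\ell(s)\,ds .$$

**Lemma 2.** *Let $X\sim\mathsf{Poi}(\lambda)$ and $Y\sim\mathsf{Poi}(\mu)$ be independent, with $m,d$ as in Lemma 1. For all $\ell\ge1$,*
$$|\mathbb Eg_\ell(X,Y)-m|\lesssim_\phi\big(m\wedge\sqrt{m/\ell}\big)\,e^{-\phi(8\sqrt\ell\,d)-d^2/4},$$
$$\mathsf{Var}\,g_\ell(X,Y)\lesssim_\phi\lambda+\mu+e^{\ell/2}\,m\,e^{-d^2/12}.$$

A large $\ell$ is affordable for a symbol whose noise is small compared with the total error. The pilot sample supplies a proxy for that error.

**Estimator Construction 1.** Assign each observation to one of two halves by a fair coin. This gives independent counts $X_{i,1},X_{i,2}\sim\mathsf{Poi}(np_i/2)$ and $Y_{i,1},Y_{i,2}\sim\mathsf{Poi}(nq_i/2)$. From the first half compute $\hat m_i=X_{i,1}\wedge Y_{i,1}$, $\hat d_i=|\sqrt{X_{i,1}}-\sqrt{Y_{i,1}}|$, and
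$$\hat B=\sqrt n+\Big(\sum_i\hat m_i^{3/4}e^{-\hat d_i^2/4}\Big)^{2/3},\qquad\hat\ell_i=\ln\Big(e+\frac{\hat B}{\sqrt{1+\hat m_i}}\Big).$$
Let $\hat L^\phi$ be the projection onto $[0,2]$ of
$$2-\frac4n\sum_ig_{\hat\ell_i}(X_{i,2},Y_{i,2}).$$

Unseen symbols contribute to neither sum, so the estimator does not use $S$.

**Theorem 2.** *If $\phi$ is admissible, then for all $n\ge2$, all $S$ and all $P,Q\in\mathcal M_S$,*
$$R_n(P,Q;\hat L^\phi)\lesssim_\phi\rho_n^\phi(P,Q)^2 .$$

### C. Minimax lower bound

Admissibility is necessary, even when $Q$ is known and uniform.

**Theorem 3.** *If the profile $\phi$ is not admissible, then, with $n=S$,*
$$\lim_{S\to\infty}\ \inf_{\hat L}\ \sup_{P\in\mathcal M_S}\frac{R_n(P,U_S;\hat L)}{\rho_n^\phi(P,U_S)^2}=\infty .$$

**Remark 1.** By Theorems 2 and 3, the bound $R_n\lesssim_\phi(\rho_n^\phi)^2$ can hold for all $n,S,P,Q$ if and only if $\phi$ is admissible. The profile $t/\ln^2(e^2+t)$ is attainable. The profile $t/\ln(e+t)$ is not, and neither is the quadratic profile of the MLE.

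## III. Divergence Estimation over Local Classes

From now on $\hat L^*$ denotes $\hat L^\phi$ with $\phi(t)=\sqrt t$.

### A. The local minimax risk

The *overlap* of symbol $i$ is $w_i=p_i\wedge q_i$. Its *margin* is $\gamma_i=|p_i-q_i|/w_i$, with $\gamma_i=\infty$ if $w_i=0$. For $P,Q\in\mathcal M_S$, let $\mathcal C(P,Q)$ consist of the pairs $P',Q'\in\mathcal M_{S+2}$ such that
$$w_i'\le w_i\ \text{ and }\ \gamma_i'\ge\gamma_i\quad(i\le S),\qquad\gamma'_{S+1},\gamma'_{S+2}\ge1 .$$
These pairs are at least as well separated as $(P,Q)$ on every original symbol. The two extra symbols hold the remaining mass. The class contains $(P,Q)$, padded with zeros. Define
$$v_N(p,q)=\frac{p\wedge q}{1+\sqrt{N(p\wedge q)}+N|p-q|},\qquad r_n(P,Q)=\frac1{\sqrt n}+\max_\sigma\sum_iv_{n\ell_{\sigma(i)}}(p_i,q_i).$$

**Theorem 4.** *For all $n\ge2$, all $S$ and all $P,Q\in\mathcal M_S$,*
$$\inf_{\hat L}\sup_{(P',Q')\in\mathcal C(P,Q)}R_n(P',Q';\hat L)\ \asymp\sup_{(P',Q')\in\mathcal C(P,Q)}R_n(P',Q';\hat L^*)\ \asymp\ r_n(P,Q)^2 .$$

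The infimum includes estimators designed for the particular class, whereas $\hat L^*$ is the same for all classes.

### B. Known versus unknown $Q$

In [1] the two-sample problem is shown to be no harder than the worst known-$Q$ problem. The comparison in fact holds for each $Q$ separately.

**Corollary 1.** *For all $n,S\ge2$ and $Q\in\mathcal M_S$, numbered so that $q_1\ge q_2\ge\cdots$,*
$$\sup_{P\in\mathcal M_S}R_n(P,Q;\hat L^*)\asymp R_n^*(Q)\asymp\frac1n+\Big(\sum_iq_i\wedge\sqrt{\frac{q_i}{n\ln(ei)}}\Big)^2 .$$
*Hence, by symmetry, $R_n(P,Q;\hat L^*)\lesssim R_n^*(P)\wedge R_n^*(Q)$ at every pair.*

### C. Margin conditions

Let $\omega:[0,\infty)\to[0,1]$ be nondecreasing with $\omega(1)=1$. Let $\mathcal M_S(\omega)$ be the set of pairs on $[S]$ such that $\sum_{i:\gamma_i\le t}w_i\le\omega(t)$ for all $t\ge0$.

**Corollary 2.** *Let $n\ge2$, $S\ge5$, $x=1\wedge\frac{S}{n\ln(eS)}$, and $t_*=\inf\{t>0:t^2\omega(t)\ge x\}$. Then*
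$$\inf_{\hat L}\sup_{(P,Q)\in\mathcal M_S(\omega)}R_n(P,Q;\hat L)\asymp\frac1n+\Big(\frac{x}{t_*}\Big)^2,$$
*with constants independent of $\omega$, and $\hat L^*$ attains this rate.*

Three cases are listed below. The last two are discrete forms of the conditions of Mammen and Tsybakov [15] and of Massart and Nédélec [16].

| $\omega(t)$ | Minimax risk |
|---|---|
| $1$ (no condition) | $x$ |
| $t^\alpha\wedge1$, with $\alpha>0$ | $1/n+x^{2(1+\alpha)/(2+\alpha)}$ |
| $\mathbf 1(t\ge t_0)$, with $0<t_0\le1$ | $1/n+x\wedge(x/t_0)^2$ |

## IV. Comparison with Other Approaches

### A. Worst-case guarantees

Let $0<\varepsilon\le1$. By Cauchy–Schwarz, the symbols in the first $n^\varepsilon$ positions contribute at most $n^{(\varepsilon-1)/2}$ to $\rho_n^\phi$. Therefore
$$\rho_n^\phi(P,Q)\le2n^{(\varepsilon-1)/2}+\sum_ib^\phi_{\varepsilon n\ln n}(p_i,q_i).$$
Take $\phi=0$ and $\varepsilon$ small. Under the hypothesis of (1), the first term is at most a constant times the square root of the rate in (1). So Theorem 2 gives the upper bound in (1). The first row of the table contains (2).

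The gain over (2) can be large. Suppose $q_i\propto i^{-\alpha}$ with $1<\alpha<2$, and $S\ge n\ln n$. Then (2) gives no guarantee. By Corollary 1, $\hat L^*$ has root mean squared error $O_\alpha((n\ln n)^{-(\alpha-1)/\alpha})$ for every $P$.

### B. Data amplification

Let $n=S$ be even, $Q=U_S$ and $p_i=(1\pm\frac12)/S$. The bounds (1) and (2) give error of order $(\ln n)^{-1/2}$. The guarantee of [10] is no smaller. Indeed, (3) is at least $(\ln n)^{-1/2}$ unless $\varepsilon^2\ln n<1$, and in that case the benchmark MLE has constant error. Theorem 2 gives error $O(\exp(-c(\ln n)^{1/4}))$ for $\hat L^*$, with $c>0$ universal.

One might hope to match the enlarged MLE at every pair up to a constant factor. Theorem 3 rules this out. Fix $c>0$ and let $n=S\ge3$. By Theorem 1, the MLE with $cn\ln n$ samples has risk $\lesssim_c(\rho_n^\phi)^2$ for the inadmissible profile $\phi(t)=ct^2/4$. Hence no estimator with $n$ samples is within a constant factor of that risk at every $P$, even after adding $1/n$ to it.

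### C. Computation

The estimators of [1] run in near-linear time. Ours requires one integral for each symbol seen in both samples. We have not analyzed its running time or optimized its constants.

## Appendix A. Auxiliary Lemmas

**Lemma 3** (Levinson [14]; see [17, Thm. 7]). *Let $\nu$ be a finite complex measure on $\mathbb R$ whose Fourier transform vanishes on an interval. If $\int_1^\infty x^{-2}\ln|\nu|((x,\infty))\,dx=-\infty$, then $\nu=0$.*

**Lemma 4** ([1, Lemma 32]). *Let $\lambda^+,\lambda^-$ take values in $[a-M,a+M]$, where $a\ge M\ge0$, and have equal moments up to order $L$. If $L+1\ge(2eM)^2/a$, then*
$$\mathsf{TV}\big(\mathbb E\,\mathsf{Poi}(\lambda^+),\mathbb E\,\mathsf{Poi}(\lambda^-)\big)\le2\Big(\frac{eM}{\sqrt{a(L+1)}}\Big)^{L+1}.$$

Call a random variable $G\ge0$ *$\lambda$-regular* if $\mathbb Ee^{tG}\le e^{\lambda t/(1-t)}$ for all $t<1$. A $\mathsf{Poi}(\lambda)$ variable is $\lambda$-regular, since $e^t\le1/(1-t)$.

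**Lemma 5.** *If $G$ is $\lambda$-regular, then $\mathbb P(|\sqrt G-\sqrt\lambda|\ge u)\le2e^{-u^2}$ for $u\ge0$. If moreover $G'$ is $\mu$-regular and independent of $G$, then*
$$\mathbb E\Big[(G\wedge G')\,e^{-(\sqrt G-\sqrt{G'})^2/4}\Big]\lesssim(\lambda\wedge\mu)\,e^{-(\sqrt\lambda-\sqrt\mu)^2/12}.$$

**Lemma 6.** *(a) $\mathsf{TV}\big(\bigotimes_i\mathsf{Poi}(\lambda_i),\bigotimes_i\mathsf{Poi}(\lambda_i')\big)^2\le\sum_i(\sqrt{\lambda_i}-\sqrt{\lambda_i'})^2$.*

*(b) Let $P^{(t)}=(1-t)P^{(0)}+tP^{(1)}$, $t\in[0,1]$, be a segment of distributions. If $\|P^{(t)}-Q\|_1$ is affine in $t$ with slope at least $1/2$, then $\inf_{\hat L}\sup_tR_n(P^{(t)},Q;\hat L)\gtrsim1/n$.*

## Appendix B. Proofs of Main Theorems

### A. Proof of Theorem 1

We have $\Lambda_x=\sum_{k<x}L_k$, where the ordinary Laguerre polynomials $L_k$ are orthonormal for $e^{-s}ds$ [18, Sec. 5.1]. Hence $x\wedge x'=\int_0^\infty\Lambda_x\Lambda_{x'}e^{-s}ds$, and the integral of the absolute value is at most $\sqrt{xx'}$. By Fubini's theorem and (4),
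$$\mathbb E(X_i\wedge Y_i)=F_\eta(np_i,nq_i),\qquad\eta(y)=\pi^{-2}e^{-|y|^2}.$$
Lemma 1 bounds the bias of $X_i\wedge Y_i$ by a constant times $nb_n^{\phi_0}(p_i,q_i)$. Since $|X_i-Y_i|=X_i+Y_i-2(X_i\wedge Y_i)$, this bounds the bias of the MLE. Its variance is at most $n^{-2}\sum_i\mathsf{Var}(X_i-Y_i)=2/n$. ∎

### B. Proof of Theorem 2

Constants in this proof may depend on $\phi$. Put $\lambda_i=np_i/2$, $\mu_i=nq_i/2$, $m_i=\lambda_i\wedge\mu_i$, $d_i=|\sqrt{\lambda_i}-\sqrt{\mu_i}|$, and
$$\beta_i(\ell)=\big(m_i\wedge\sqrt{m_i/\ell}\big)e^{-\phi(\sqrt{2\ell}\,d_i)},\qquad B=n\rho_n^\phi(P,Q).$$
For every numbering of the symbols,
$$B\ge\sqrt n+\sum_i\beta_i(\ell_i). \tag{5}$$
Admissibility gives $\phi(t)/t\le\int_t^\infty\phi(u)u^{-2}du\to0$, so $\phi(t)=o(t)$.

**Lemma 7.** *Fix $c>0$. Let $a_i=(m_i\wedge\sqrt{m_i})e^{-cd_i^2}$, and number the symbols so that $a_1\ge a_2\ge\cdots$. Then:*

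*(a) $a_i\lesssim_{c,\varepsilon}i^\varepsilon\beta_i(\ell_i)$ for every $\varepsilon>0$;*

*(b) $\sum_{i>n^2}a_i\lesssim_cB$;*

*(c) $\sum_i(a_i+a_i^{3/2})\lesssim_cB^{3/2}$.*

Let $T=\sum_ig_{\hat\ell_i}(X_{i,2},Y_{i,2})$. Since $\|P-Q\|_1=2-\frac4n\sum_im_i$, it suffices to prove $\mathbb E(T-\sum_im_i)^2\lesssim B^2$. We condition on the first half of the sample and treat variance and bias separately.

*Variance.* Let $A=\sum_i(m_i\wedge m_i^{3/4})e^{-d_i^2/16}$. Lemma 7(c) with $c=1/24$ gives $A\lesssim B^{3/2}$.

Because $\hat m_i$ is an integer, $\hat m_i^{3/4}e^{-\hat d_i^2/4}$ is at most both $\hat m_ie^{-\hat d_i^2/4}$ and $(\hat m_ie^{-\hat d_i^2/4})^{3/4}$. By Lemma 5 and Jensen's inequality, its mean is $\lesssim(m_i\wedge m_i^{3/4})e^{-d_i^2/16}$. Hence $\mathbb E\hat B\lesssim\sqrt n+A^{2/3}\lesssim B$.

For $X\sim\mathsf{Poi}(\lambda)$ we have $\mathbb E(1+X)^{-1}\le2/(1+\lambda)$, so $\mathbb E(1+\hat m_i)^{-1}\le4/(1+m_i)$. By Hölder's inequality,
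$$\mathbb Ee^{\hat\ell_i/2}\le\sqrt e+(\mathbb E\hat B)^{1/2}\big(\mathbb E(1+\hat m_i)^{-1}\big)^{1/4}\lesssim1+B^{1/2}(1+m_i)^{-1/4}.$$
The terms of $T$ are conditionally independent. By Lemma 2, the expected conditional variance of $T$ is $\lesssim n+B^{1/2}A\lesssim B^2$.

*Bias.* Let $\Delta_i$ be the conditional mean of the $i$th term of $T$, minus $m_i$. Write $\|\Delta_i\|_2=(\mathbb E\Delta_i^2)^{1/2}$. By Minkowski's inequality it suffices to prove $\sum_i\|\Delta_i\|_2\lesssim B$.

Define $a_i$ and number the symbols as in Lemma 7, now with $c=1/4$. Lemma 2 gives $|\Delta_i|\lesssim a_i$ for every value of $\hat\ell_i$. The symbols $i>n^2$ are thus covered by Lemma 7(b). By (5), it remains to show that
$$\|\Delta_i\|_2\lesssim\beta_i(\ell_i)\qquad(i\le n^2). \tag{6}$$

If $d_i^2\ge\ell_i/2$, then $d_i^2/4\ge\ell_i/16+\sqrt{\ell_i}\,d_i/12$. Since $\phi(t)=o(t)$, we get $a_i\lesssim\beta_i(\ell_i)$, and (6) follows.

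Suppose instead that $d_i^2<\ell_i/2$. Then
$$\sqrt{1+m_i}\le1+(m_i\wedge\sqrt{m_i})\lesssim i^{1/8}(1+a_i).$$
As $\mathbb E\hat m_i\le m_i$, Markov's inequality shows that, with probability at least $1-i^{-1/8}$,
$$\sqrt{1+\hat m_i}\lesssim i^{3/16}(1+a_i). \tag{7}$$
We claim that, with probability at least $1-2/i$,
$$\hat B\gtrsim i^{1/4}(1+a_i). \tag{8}$$

If $a_i\le4$, this follows from $\hat B\ge\sqrt n\ge i^{1/4}$. Otherwise $\sqrt{m_k}\ge a_k>4$ for all $k\le i$. Call $k$ good if $\sqrt{X_{k,1}}$ and $\sqrt{Y_{k,1}}$ are within $2$ of $\sqrt{\lambda_k}$ and $\sqrt{\mu_k}$ respectively. These events are independent, and each has probability above $0.9$ by Lemma 5. For a good $k\le i$ we have $\hat m_k\ge m_k/4$ and $\hat d_k^2\le(d_k+4)^2\le\frac32d_k^2+48$, so
$$\hat m_k^{3/4}e^{-\hat d_k^2/4}\gtrsim a_k^{3/2}\ge a_i^{3/2}.$$
By Chebyshev's inequality, at least $i/2$ of the indices $k\le i$ are good with probability at least $1-2/i$. Then $\hat B\gtrsim i^{2/3}a_i$, which proves (8).

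Together, (7) and (8) give $e^{\hat\ell_i}\gtrsim i^{1/16}$, and hence $\hat\ell_i\ge\ell_i/25$ once $i$ exceeds a constant. Enlarging the constant to cover small $i$, we obtain
$$\mathbb P(\hat\ell_i<\ell_i/25)\lesssim i^{-1/8}.$$
When $\hat\ell_i\ge\ell_i/25$, Lemma 2 gives $|\Delta_i|\lesssim\beta_i(\ell_i)$, because $8/5>\sqrt2$. Therefore $\|\Delta_i\|_2\lesssim\beta_i(\ell_i)+i^{-1/16}a_i$. Lemma 7(a) with $\varepsilon=1/16$ completes the proof of (6). ∎

### C. Proof of Theorem 3

Two lemmas serve both this proof and the next. Let $\tau=e^{-6}/4$. To a real function $H\in C_c^\infty(1/2,1)$, extended by zero, associate the real, even, rapidly decreasing sequence $(c_k)$ defined by
$$H(\sin^2(\theta/2))=\sum_{k\in\mathbb Z}c_ke^{\mathrm ik\theta}.$$

**Lemma 8.** *Let $H\ne0$ and $Z=\frac12\sum_k|c_k|$. For all large integers $L$ there are finitely supported integer random variables $K^+,K^-$ with the following properties.*

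*(a) If $f(k)=O(1+k^4)$, then $\mathbb Ef(K^\pm)\to Z^{-1}\sum_k\max(\pm c_k,0)f(k)$ as $L\to\infty$.*

*(b) If $x\in\mathbb R$ and $0<\delta\le\tau/\sqrt L$, then $\lambda^\pm=(x+\delta K^\pm)^2$ have equal means, and their Poisson mixtures are within $e^{-5L}$ in total variation.*

**Lemma 9.** *Fix $Q\in\mathcal M_S$, $I\subset[S]$ and $o\in[S]\setminus I$. For each sign, let $(\lambda_i^\pm)_{i\in I}$ be independent, nonnegative and finitely supported, with $\mathbb E\lambda_i^+=\mathbb E\lambda_i^-$. Suppose that*
$$\sum_I\mathbb E\lambda_i^\pm\le\frac n2,\qquad\sum_I\mathsf{Var}\,\lambda_i^\pm\le10^{-6}n,\qquad\sum_I\mathsf{TV}\big(\mathbb E\,\mathsf{Poi}(\lambda_i^+),\mathbb E\,\mathsf{Poi}(\lambda_i^-)\big)\le0.01,$$
$$D:=\Big|\sum_I\big[\mathbb E(\lambda_i^+\wedge nq_i)-\mathbb E(\lambda_i^-\wedge nq_i)\big]\Big|\ge\sqrt n .$$
*Let $P^\pm$ have entries $\lambda_i^\pm/n$ on $I$, entry $1-\sum_I\lambda_i^\pm/n$ at $o$, and zeros elsewhere. Then $\mathbb P(P^\pm\in\mathcal M_S)\ge0.99$. Moreover, if $\mathcal P\subset\mathcal M_S$ satisfies $\mathbb P(P^\pm\in\mathcal P)\ge0.95$ for both signs, then*
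$$\inf_{\hat L}\sup_{P\in\mathcal P}R_n(P,Q;\hat L)\ge\frac{D^2}{10n^2}.$$

*Step 1: choice of $H$.* Let $\psi_k=e^{-\phi(\tau|k|/2)}$, and fix any $C_1>0$. We claim that some $H$ satisfies
$$\Big|\sum_kc_k|k|\Big|>C_1\sum_k|c_k|\psi_k. \tag{9}$$

Suppose not. By the Hahn–Banach theorem in the weighted $\ell^1$ space, there is a real sequence with $|z_k|\le C_1\psi_k$ such that $\sum_kc_k(|k|-z_k)=0$ for all $H$. We may take $z$ even. Let $u$ be the second difference of $|k|-z_k$:
$$u_k=2\cdot\mathbf 1(k=0)-(z_{k+1}-2z_k+z_{k-1}).$$
Replacing $H(x)$ by $-4xH(x)$ replaces $c$ by its second difference. Summing by parts, we get $\sum_kc_ku_k=0$ for all $H$. Thus the even periodic distribution $\sum_ku_ke^{\mathrm ik\theta}$ vanishes on $(\pi/2,\pi)$.

Convolve it with any smooth function supported in $(-0.1,0.1)$, with Fourier coefficients $\chi_k$. We find that the finite measure $\nu=\sum_ku_k\chi_k\delta_k$ has a Fourier transform vanishing on an interval. Also
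$$|\nu|((x,\infty))=O\big(e^{-\phi(\tau(x-1)/2)}\big)\qquad(x\ge1).$$
Since $\phi$ is not admissible, Lemma 3 gives $\nu=0$. For each $k$ we can choose the smooth function with $\chi_k\ne0$, so $u=0$. Then $|k|-z_k$ is affine and even, hence constant. This contradicts the boundedness of $z$ and proves (9).

*Step 2: the priors.* Fix $H$ satisfying (9), and put $A=Z^{-1}\sum_k|c_k|\psi_k>0$. Let $n=S$, $L=\lceil\ell_S\rceil$, $\delta=\tau/\sqrt L$ and $|I|=\lfloor S/4\rfloor$. Take $\lambda_i^\pm=(1+\delta K_i^\pm)^2$, where the $K_i^\pm$ are independent copies of $K^\pm$.

As $S\to\infty$, Lemma 8 shows that $\mathbb E\lambda_i^\pm\to1$ and $\mathsf{Var}\,\lambda_i^\pm\to0$. The total variation distances sum to at most $Se^{-5L}\to0$. We have $\lambda\wedge1=(\lambda+1-|\lambda-1|)/2$, and $|\lambda_i^\pm-1|$ is within $\delta^2(K_i^\pm)^2$ of $2\delta|K_i^\pm|$. Hence, for large $S$,
$$D=(1+o(1))\frac{S\delta}{4Z}\Big|\sum_kc_k|k|\Big|\ge\frac{C_1\tau AS}{5\sqrt L}\ge\sqrt n .$$
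So the hypotheses of Lemma 9 hold.

*Step 3: the size of $\rho_n^\phi$ under the priors.* Each symbol contributes at most $1/S$ to $\rho_n^\phi(P^\pm,U_S)$, and those outside $I\cup\{o\}$ contribute nothing. If $\sigma(i)>\sqrt S$, then $\ell_{\sigma(i)}\ge L/4$. If $\delta|K_i^\pm|\le1$, then $|(\lambda_i^\pm)^{1/2}-1|=\delta|K_i^\pm|$. Therefore, whenever $P^\pm\in\mathcal M_S$,
$$\rho_n^\phi(P^\pm,U_S)\le\frac3{\sqrt S}+\frac{2}{S\sqrt L}\sum_{i\in I}\Big(\psi_{K_i^\pm}+\mathbf 1(\delta|K_i^\pm|>1)\Big).$$
By Lemma 8(a), the right side has mean at most $A/\sqrt L$ for large $S$. By Markov's inequality, Lemma 9 applies to
$$\mathcal P=\{P:\rho_n^\phi(P,U_S)\le25A/\sqrt L\}.$$
The quantity in Theorem 3 is thus eventually at least $(C_1\tau/125)^2/10$. As $C_1$ was arbitrary, the theorem follows. ∎

### D. Proof of Theorem 4

*Upper bound.* With $w=p\wedge q$ and $t=\sqrt N|\sqrt p-\sqrt q|$, we have $N|p-q|=t^2+2t\sqrt{Nw}$. So the denominator of $v_N$ is at most $(1+\sqrt{Nw})(1+t)^2$. Since $e^{-\sqrt t}\lesssim(1+t)^{-2}$, Theorem 2 gives
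$$R_n(P,Q;\hat L^*)\lesssim r_n(P,Q)^2\quad\text{at every pair.} \tag{10}$$
The identity
$$1/v_N(p_i,q_i)=1/w_i+\sqrt{N/w_i}+N\gamma_i \tag{11}$$
shows that $v_N$ increases with the overlap, and decreases with the margin and with $N$. Each extra symbol contributes at most $n^{-1/2}$, and deleting it only lowers the positions of the others. Hence $r_n(P',Q')\le3r_n(P,Q)$ on $\mathcal C(P,Q)$.

*Parametric lower bound.* On the two extra symbols take $Q'=(\frac14,\frac34)$, $P^{(0)}=(\frac34,\frac14)$ and $P^{(1)}=(1,0)$. All pairs $(P^{(t)},Q')$ lie in $\mathcal C(P,Q)$. Lemma 6(b) shows that the minimax risk is $\gtrsim1/n$.

*Priors for one symbol.* Fix once and for all a nonnegative $H\ne0$ in Lemma 8. Then $c_0>0$. We have $\sum_kc_k=0$, $c_k=c_{-k}$, and $|k|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos k\theta}{1-\cos\theta}d\theta$. These give
$$\sum_kc_k|k+\tfrac12|=\sum_kc_k|k|+\frac{c_0}2=-\frac1{2\pi}\int_{-\pi}^\pi H(\sin^2\tfrac\theta2)\Big(\frac1{1-\cos\theta}-\frac12\Big)d\theta<0 .$$
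So there are universal $L_0$ and $\kappa>0$ such that, for $L\ge L_0$, we have $\mathbb E(K^\pm)^4\lesssim1$ and
$$\mathbb P(K^+=0)-\mathbb P(K^-=0)\ge\kappa,\qquad\mathbb E|K^-+\tfrac12|-\mathbb E|K^++\tfrac12|\ge\kappa. \tag{12}$$

Let $m>0$, $0\le\gamma<\infty$, $M=(1+\gamma)m$ and $L\ge L_0$. We construct $\mu\in(0,m]$, with $\mu=m$ if $\gamma=0$, and variables $\lambda^\pm$ of the form in Lemma 8(b), such that:

- (i) $\lambda^\pm\notin\big(\mu/(1+\gamma),(1+\gamma)\mu\big)$;
- (ii) $\mathbb E\lambda^\pm\lesssim M$ and $\mathsf{Var}\,\lambda^\pm\lesssim M$;
- (iii) $|\mathbb E(\lambda^+\wedge\mu)-\mathbb E(\lambda^-\wedge\mu)|\gtrsim m/(1+\sqrt{Lm}+Lm\gamma)$.

Let $s_0$ be a large universal integer.

*Case 1: $\gamma\le1/s_0$.* With $\lfloor1/0\rfloor=\infty$, put
$$s=\lceil s_0+\sqrt{Lm}/\tau\rceil\wedge\lfloor1/\gamma\rfloor,\qquad\delta=\frac{\sqrt m}{s}\wedge\frac{\tau}{\sqrt L},\qquad\mu=\delta^2s^2,\qquad\lambda^\pm=\delta^2(s+y^\pm)^2,$$
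where $y^\pm=K^\pm+\frac12$. Then $s\ge s_0$ and $\mu\le m$, and $\mu=m$ if $\gamma=0$.

The number $|s+y^\pm|$ differs from $s$ by at least $\frac12$, and $(1+\frac1{2s})^2\ge1+\gamma$. This gives (i). From $\lambda^\pm-\mu=\delta^2(2sy^\pm+(y^\pm)^2)$ we get $\mathbb E\lambda^\pm\lesssim\mu$ and $\mathsf{Var}\,\lambda^\pm\lesssim\delta^2\mu$, which gives (ii).

The means of $\lambda^\pm$ agree, so the left side of (iii) equals $\frac12\big|\mathbb E|\lambda^+-\mu|-\mathbb E|\lambda^--\mu|\big|$. By (12) this is at least $\delta^2(\kappa s-C)$ for a universal $C$. For $s_0\ge2C/\kappa$ it is therefore at least a constant times
$$s\delta^2=\frac ms\wedge\frac{\tau^2s}{L}\gtrsim\frac{m}{1+\sqrt{Lm}}\wedge\sqrt{\frac mL}\wedge\frac1{L\gamma}.$$
This proves (iii).

*Case 2: $\gamma>1/s_0$.* Put $\delta^2=M\wedge(\tau^2/L)$, $\mu=\delta^2/(1+\gamma)$ and $\lambda^\pm=\delta^2(K^\pm)^2$. Then $\lambda^\pm\in\{0\}\cup[(1+\gamma)\mu,\infty)$, which gives (i). The mean and variance are $\lesssim\delta^2\le M$, which gives (ii). Finally, $\lambda^\pm\wedge\mu=\mu\mathbf 1(K^\pm\ne0)$. By (12), the left side of (iii) is at least $\kappa\mu\gtrsim m\wedge1/(L\gamma)$.

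*Combining the symbols.* Let $\sigma$ attain the maximum in $r_n(P,Q)$. Put $u_i=nv_{n\ell_{\sigma(i)}}(p_i,q_i)\le\sqrt n$ and $T=\sum_iu_i$. By the parametric bound, we may assume that $T/\sqrt n$ exceeds a large universal constant.

For each $i$ in $J=\{i:w_i>0\}$, apply the construction with $m=nw_i$, $\gamma=\gamma_i$ and $L=L_0+\lceil\ell_{\sigma(i)}\rceil$. Then $M_i=n(p_i\vee q_i)$ and $\sum_JM_i\le2n$. After exchanging $\lambda_i^+$ and $\lambda_i^-$ where necessary, each difference in (iii) is positive and $\gtrsim u_i$.

Let $\varepsilon_0\in(0,1)$ be a small universal constant. Order $J$ by decreasing $u_i/M_i$, and let $I$ be the longest initial segment with $\sum_IM_i\le\varepsilon_0\sum_JM_i$. Then $I\ne J$. Adding the next symbol to $I$ would capture at least a fraction $\varepsilon_0$ of $T$, so
$$\sum_Iu_i\ge\varepsilon_0T-\sqrt n\gtrsim T .$$

Define $Q'$ by $q_i'=\mu_i/n$ on $I$, with the remaining mass on $S+2$, and let $o=S+1$. We apply Lemma 9 to $Q'$. Its mean and variance conditions follow from (ii) when $\varepsilon_0$ is small. The total variation distances sum to at most $\sum_k(ek)^{-5}<0.01$. Also $D\gtrsim T$, and so $D\ge\sqrt n$.

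By (i) and $\mu_i\le nw_i$, the pair $(P^\pm,Q')$ lies in $\mathcal C(P,Q)$ whenever $P^\pm$ is a distribution. The minimax risk is therefore $\gtrsim(T/n)^2$. ∎

### E. Proof of Corollary 1

By (11), $r_n(P,Q)\le r_n(Q,Q)$. So (10) gives $\sup_PR_n(P,Q;\hat L^*)\lesssim r_n(Q,Q)^2$.

For the lower bound, apply Lemma 6(b) with $P^{(0)}=Q$ and $P^{(1)}$ the point mass at $S$. The slope is $2(1-q_S)\ge1$, so $R_n^*(Q)\gtrsim1/n$. Next, run the preceding construction for the pair $(Q,Q)$. All margins on $J$ vanish, so $\mu_i=nq_i$. We may therefore apply Lemma 9 to $Q$ itself, with any $o\in J\setminus I$. This gives $R_n^*(Q)\gtrsim r_n(Q,Q)^2$.

Finally, $v_N(q,q)\asymp q\wedge\sqrt{q/N}$. The derivative of the right side in $q$ is nonincreasing in $N$. By exchanging inverted pairs, the sum of these terms is largest when the $q_i$ are in decreasing order. ∎

### F. Proof of Corollary 2

Note that $\sqrt x\le t_*\le1$. The upper bound is trivial if $x=1$. Otherwise put $N_i=n\ell_{\sigma(i)}$, so that $\sum_i1/N_i\lesssim x$. For $0<t<t_*$ and any pair in $\mathcal M_S(\omega)$, (11) and Cauchy–Schwarz give
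$$\sum_iv_{N_i}(p_i,q_i)\le\sum_{\gamma_i\le t}\sqrt{\frac{w_i}{N_i}}+\sum_{\gamma_i>t}\frac1{N_it}\lesssim\sqrt{x\omega(t)}+\frac xt\le\frac{2x}t .$$
Let $t\uparrow t_*$ and apply (10).

For the lower bound put $t=2t_*\le2$ and $w=x/(3St^2)$, so that $3Sw\le\omega(t)\le1$. Let $(p_i,q_i)=((1+t)w,w)$ for $i\le S-4$. Put the remaining mass of $P$ on symbol $S-3$, and that of $Q$ on symbol $S-2$. This pair on $[S-2]$ satisfies $\mathcal C(P,Q)\subset\mathcal M_S(\omega)$.

Since $N_i\le S/x$, (11) gives $1/v_{N_i}(p_i,q_i)\le9St/x$ for $i\le S-4$. Hence $r_n(P,Q)\gtrsim n^{-1/2}+x/t_*$, and Theorem 4 applies. ∎

## Appendix C. Proofs of Main Lemmas

### A. Proof of Lemma 1

We may assume $m>0$. Let $W_1,W_2,W_3$ be independent and uniform on the unit sphere of $\mathbb R^4$, and put $V=\sqrt\lambda W_1+\sqrt\mu W_2$. Newton's theorem states that $\mathbb E|x+tW_3|^{-2}=(|x|\vee t)^{-2}$. In particular, $\lambda\mu\,\mathbb E|V|^{-2}=m$.

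The vector $V+tW_3$ is rotation invariant. Its characteristic function gives the classical product formula
$$j(\lambda s)j(\mu s)j(t^2s)=\mathbb Ej\big(s|V+tW_3|^2\big).$$
Termwise integration gives $\int_0^\infty e^{-\varepsilon s}j(sz)\,ds=(1-e^{-z/\varepsilon})/z$. So, as $\varepsilon\downarrow0$,
$$0\le\int_0^\infty e^{-\varepsilon s}j(\lambda s)j(\mu s)j(t^2s)\,ds\ \uparrow\ \mathbb E(|V|\vee t)^{-2}\le\mathbb E|V|^{-2}.$$
Set $t=|y|$ and integrate against $\eta$. Dominated convergence yields
$$m-F_\eta(\lambda,\mu)=\int\Delta(|y|)\eta(y)\,dy,\qquad\Delta(t)=\lambda\mu\,\mathbb E\big(|V|^{-2}-t^{-2}\big)_+ .$$

Clearly $0\le\Delta\le m$. We can write $|V|^2=d^2+4\sqrt{\lambda\mu}\sin^2(\theta/2)$, where $\theta$ has density $\frac2\pi\sin^2\theta$ on $[0,\pi]$. Hence $\Delta(t)=0$ for $t\le d$.

Moreover, $\sin^2\theta\le|V|^2/\sqrt{\lambda\mu}$, and $|V|<t$ implies $\theta<\pi t/(2(\lambda\mu)^{1/4})$. Thus $\Delta(t)\le t(\lambda\mu)^{1/4}$. If $d<t\le\sqrt m$, then $\lambda\vee\mu\le4m$, so $\Delta(t)\le\sqrt2\,t\sqrt m$. In all cases,
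$$\Delta(t)\le2(m\wedge t\sqrt m)\mathbf 1(t>d).\qquad∎$$

### B. Proof of Lemma 2

*The kernel.* Let $\Xi$ be a sum of independent vectors, of which $2\nu_k$ are uniform on the sphere of radius $e2^{-k}$ for each $k\ge k_0$. Then $|\Xi|\le1/5$ and $h(y)=\mathbb Ee^{2\mathrm i\langle y,\Xi\rangle}\ge0$. In particular $h\ge1/2$ on the unit ball, so $\kappa_\ell\lesssim\ell^2$.

If $2^k\le|y|<2^{k+1}$ with $k\ge k_0$, the $k$th factor of $h$ is at most $e^{-2\nu_k}$. Hence $h(y)\lesssim_\phi e^{-\phi_1(|y|)}$ for all $y$.

Put $\zeta=\sqrt\ell\,\Xi$. For $|\xi|^2=s$, we have $\hat\eta_\ell(s)=16\pi^2\kappa_\ell\,\mathbb Ee^{-4|\xi+\zeta|^2}$. Completing the square gives
$$e^{2s}\hat\eta_\ell(s)=16\pi^2\kappa_\ell\,\mathbb E\big[e^{4|\zeta|^2}e^{-2|\xi+2\zeta|^2}\big].$$
This function is integrable in $s$. It is the transform of the real radial function
$$\tilde\eta(y)=4\kappa_\ell\,e^{-|y|^2/2}\,\mathbb E\big[e^{4|\zeta|^2}\cos(4\langle y,\zeta\rangle)\big].$$
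Evaluating at $s=0$ gives $\int\tilde\eta=1$. Also
$$|\tilde\eta(y)|\lesssim\ell^2e^{4\ell/25}e^{-|y|^2/2}\lesssim e^{\ell/4}e^{-|y|^2/2}. \tag{13}$$

*A representation of $g_\ell$.* Let $G_x$ have the Gamma distribution with shape $x$ and scale $1$, with $G_0=0$. Termwise integration and Kummer's transformation give
$$\mathbb E[G_xj(sG_x)]=x\,{}_1F_1(x+1;2;-s)=xe^{-s}\,{}_1F_1(1-x;2;s)=e^{-s}\Lambda_x(s).$$
In particular $|\Lambda_x(s)|\le xe^s$. This shows that $g_\ell$ is well defined and justifies Fubini's theorem below. Given $(X,Y)$, draw independent Gamma variables $G,G'$ with shapes $X,Y$. By (4) and the last display,
$$\mathbb Eg_\ell(X,Y)=F_{\eta_\ell}(\lambda,\mu),\qquad g_\ell(X,Y)=\mathbb E\big[F_{\tilde\eta}(G,G')\mid X,Y\big]. \tag{14}$$

*Bias.* By (14), Lemma 1 and the substitution $z=\sqrt\ell\,y$, the absolute bias is
$$\lesssim_\phi e^{-d^2/4}\int_{|z|>\sqrt\ell d}\big(m\wedge|z|\sqrt{m/\ell}\big)\frac{e^{-\phi(8|z|)}}{(1+|z|)^6}\,dz .$$
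The first claim follows, because $(1+|z|)^{-5}$ is integrable on $\mathbb R^4$.

*Variance.* For $t<1$, $\mathbb Ee^{tG}=\mathbb E(1-t)^{-X}=e^{\lambda t/(1-t)}$. So $G$ is $\lambda$-regular, with mean $\lambda$ and variance $2\lambda$. The same holds for the independent variable $G'$ with $\mu$. Hence $\mathsf{Var}(G\wedge G')\le2(\lambda+\mu)$.

Lemma 1 and (13) give
$$\big(F_{\tilde\eta}(G,G')-G\wedge G'\big)^2\lesssim e^{\ell/2}(G\wedge G')\,e^{-(\sqrt G-\sqrt{G'})^2/4}.$$
By Lemma 5, the right side has mean $\lesssim e^{\ell/2}me^{-d^2/12}$. Finally, (14) gives $\mathsf{Var}\,g_\ell(X,Y)\le\mathsf{Var}\,F_{\tilde\eta}(G,G')$, and the second claim follows. ∎

### C. Proof of Lemma 7

(a) Since $\phi(t)=o(t)$, for every $\varepsilon'>0$ there is a constant $C$ with $\phi(\sqrt{2\ell}\,d)\le C+\varepsilon'(\ell+d^2)$. Take $\varepsilon'=c\wedge(\varepsilon/2)$. Then $a_i\lesssim\sqrt\ell\,e^{\varepsilon\ell/2}\beta_i(\ell)\lesssim e^{\varepsilon\ell}\beta_i(\ell)$ for all $\ell\ge1$. Set $\ell=\ell_i$.

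(b) If $\ell_i(\lambda_i+\mu_i)\le1$, then $a_i\le m_i\le e^{\phi(\sqrt2)}\beta_i(\ell_i)$. By (5), these terms sum to $O(B)$. For the other indices $i>n^2$, we use $a_i\le n/i$, which holds because $\sum_ka_k\le n$. It gives
$$a_i\le\frac{n\ell_i}{i}(\lambda_i+\mu_i)\lesssim ni^{-3/4}(\lambda_i+\mu_i)\le n^{-1/2}(\lambda_i+\mu_i).$$
These terms sum to $O(\sqrt n)$.

(c) By (a) and (5), $B\gtrsim\sum_{k\le i}k^{-1/8}a_k\ge i^{7/8}a_i$. Hence
$$\sum_ia_i^{3/2}\lesssim B^{3/2}\sum_ii^{-21/16}\lesssim B^{3/2}.$$
Part (a) also gives $\sum_{i\le n^2}a_i\lesssim n^{1/4}B\le B^{3/2}$. Part (b) covers the remaining terms. ∎

### D. Proof of Lemma 8

Let $H_L(x)=\sum_{k=0}^{2L}H(\frac k{2L})\binom{2L}kx^k(1-x)^{2L-k}$ be the Bernstein polynomial of $H$. Write
$$H_L(\sin^2(\theta/2))=\sum_{|k|\le2L}c_k^Le^{\mathrm ik\theta}.$$
Since $H$ vanishes on $[0,1/2]$, $H_L$ is divisible by $x^{L+1}$. The displayed function therefore has a zero of order at least $2L+2$ at $\theta=0$. Thus $\sum_kc_k^Lk^r=0$ for $0\le r\le2L$.

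Each derivative of $H_L$ converges uniformly to the corresponding derivative of $H$ [19, Ch. 10]. Using six derivatives, we get
$$\sup_k(1+|k|)^6|c_k^L-c_k|\to0 .$$
In particular $Z_L=\frac12\sum_k|c_k^L|\to Z>0$. Define $\mathbb P(K^\pm=k)=\max(\pm c_k^L,0)/Z_L$. These are probability distributions with equal moments up to order $2L$, and (a) follows.

In (b), the moments of $\lambda^\pm$ agree up to order $L$. Their square roots lie in an interval $[u,v]\subset[0,\infty)$ with $v-u\le4L\delta\le e^{-6}\sqrt L$. With $a=(u^2+v^2)/2$ and $M=(v^2-u^2)/2$, we have $M^2/a\le(v-u)^2$. Lemma 4 then bounds the total variation distance by $2e^{-5(L+1)}\le e^{-5L}$. ∎

### E. Proof of Lemma 9

Let $\Sigma^\pm=\sum_I\lambda_i^\pm$, with common mean $\bar\Sigma\le n/2$. Chebyshev's inequality gives $\mathbb P(\Sigma^\pm>n)\le0.01$, which is the first claim.

Give symbol $o$ the intensity $(n-\Sigma^\pm)_+$, so that the observations are defined on the whole probability space. Replacing this intensity by the constant $n-\bar\Sigma$ changes their law by at most
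$$\frac{\mathbb E|\Sigma^\pm-\bar\Sigma|}{\sqrt{n/2}}\le0.002$$
in total variation, by Lemma 6(a). After the replacement both laws are products, and the sample from $Q$ has the same law under both. The original laws are therefore within $0.02$ of each other.

Define
$$T^\pm=\sum_I\lambda_i^\pm\wedge nq_i+(n-\Sigma^\pm)_+\wedge nq_o,\qquad t^\pm=\sum_I\mathbb E(\lambda_i^\pm\wedge nq_i)+(n-\bar\Sigma)\wedge nq_o .$$
Then $|t^+-t^-|=D$ and $\mathbb E(T^\pm-t^\pm)^2\le4\cdot10^{-6}n$. Hence $\mathbb P(|T^\pm-t^\pm|>D/4)\le0.01$. When $P^\pm\in\mathcal M_S$, we have $T^\pm=n(1-\|P^\pm-Q\|_1/2)$.

Given $\hat L$, put $\hat T=n(1-\hat L/2)$, and guess the sign whose $t^\pm$ is nearer to $\hat T$. Under one of the two priors this guess is wrong with probability at least $0.49$. A wrong guess implies $|\hat T-t^\pm|\ge D/2$. Under that prior, with probability at least $0.4$, we have both $P^\pm\in\mathcal P$ and $|\hat L-\|P^\pm-Q\|_1|\ge D/(2n)$. The bound follows. ∎

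## Appendix D. Proofs of Auxiliary Lemmas

### A. Proof of Lemma 5

If $\lambda=0$, then $G=0$. Otherwise, Chernoff's bound at $x>0$ with $t=1-\sqrt{\lambda/x}$ gives $e^{-(\sqrt x-\sqrt\lambda)^2}$. This bounds the upper tail when $x>\lambda$ and the lower tail when $x<\lambda$. The case $x=0$ follows by a limit. This proves the first claim.

Put $D_1=\sqrt G-\sqrt\lambda$ and $D_2=\sqrt{G'}-\sqrt\mu$. The first claim gives $\mathbb Ee^{D_k^2/2}\le3$ for $k=1,2$. Assume $\lambda\le\mu$. Since
$$(\sqrt\lambda-\sqrt\mu)^2\le3\big((\sqrt G-\sqrt{G'})^2+D_1^2+D_2^2\big),$$
the expectation in the second claim is at most
$$e^{-(\sqrt\lambda-\sqrt\mu)^2/12}\ \mathbb E\big[Ge^{D_1^2/4}\big]\ \mathbb Ee^{D_2^2/4}.$$
It remains to show $\mathbb E[Ge^{D_1^2/4}]\lesssim\lambda$. If $\lambda\ge1$, this follows from $G\le2\lambda+2D_1^2$. If $\lambda<1$, use $D_1^2\le G+1$ and $xe^{x/4}\le4(e^{x/2}-1)$, together with $\mathbb Ee^{G/2}\le e^\lambda$. ∎

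### B. Proof of Lemma 6

The Hellinger affinity of the two products is $\alpha=\exp\big(-\frac12\sum_i(\sqrt{\lambda_i}-\sqrt{\lambda_i'})^2\big)$, and $\mathsf{TV}^2\le1-\alpha^2$. This gives (a).

For (b), let $\varepsilon=1/(8\sqrt n)$, $P=P^{(1/2)}$ and $P'=P^{(1/2+\varepsilon)}$. Then $|p_i'-p_i|\le2\varepsilon p_i$. By (a), the laws of the observations are within $2\varepsilon\sqrt n=1/4$ in total variation. The two values of the functional differ by at least $\varepsilon/2$, so Le Cam's two-point bound gives the claim. ∎
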